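# A Short Proof That the Match Tracking Anomaly Occurs in the ARTMAP Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of Bartfai's theorem on the *match tracking anomaly* (*MTA*) of the binary, fast learning ARTMAP network. The theorem says that if targets may precede their inputs, the anomaly can arise on complement coded, non-contradictory data. It can do so in two ways, only one of which depends on the choice parameter of the ART$_b$ module.

Both cases follow from one training set of four five-bit patterns. The vigilance test alone decides every trial but the last, so each case comes down to comparing two fractions. The two sequences have five and four trials, the fewest possible from an untrained network. With longer patterns and ART$_a$ vigilance 1, the same construction works at every ART$_b$ vigilance strictly between 0 and 1.

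**Keywords:** ARTMAP, Match tracking anomaly, Adaptive resonance theory, Complement coding, Vigilance, Choice parameter.

## 1 Introduction

The ARTMAP network (Carpenter et al., 1991) learns a mapping with two Adaptive Resonance Theory modules (Carpenter and Grossberg, 1987). Module ART$_a$ clusters the inputs, module ART$_b$ clusters the targets, and each input category is linked to the target category that it predicts. A wrong prediction triggers *match tracking*, which raises the ART$_a$ vigilance until the responsible category is rejected.

This remedy fails when the prototype of that category equals the input, because no category can match better. Carpenter et al. (1991, pages 584–585) stated that inputs of constant norm exclude this situation. Bartfai (1995) named it the *match tracking anomaly* and showed that they do not, even for non-contradictory data. His main result (theorem 2, both there and here) exhibits two conditions for the anomaly: *MTA-S*, which is independent of the ART$_b$ choice parameter, and *MTA-β*, which is not.

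We know of no proof other than his, and most of its work concerns *MTA-S*. He assumes a suitable network state and then argues that training can reach it. A second prototype is eroded one bit at a time until it is less specific than the first, and a two-case inequality shows that it wins the competition at each stage. Eroding the first prototype then reverses their order. His concrete instance (his table 2) has seven patterns and nine trials, in five of which two categories compete. A separate construction handles *MTA-β*.

In this article, we avoid the erosion argument. We shrink the first prototype *at once* to the smallest norm that vigilance permits. It then rejects every target that disagrees with it anywhere, so two such targets can build the second prototype without competition. This gives *MTA-S*, and omitting one trial gives *MTA-β*. The two conditions, the use of inputs identical to their targets, and the four-trial shape of the *MTA-β* sequence are Bartfai's. Our contribution is the *MTA-S* construction and the use of one training set for both cases.

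Sections 2 and 3 describe the network and the anomaly. Section 4.1 treats the timing that excludes the anomaly. **Section 4.2 contains the whole proof of the main theorem** and uses only the definitions. Section 4.3 covers other vigilance levels, and section 5 shows that the sequences cannot be shortened. A discussion and conclusions follow in sections 6 and 7.

## 2 The ARTMAP network

We use the same model as Bartfai (1995): patterns are binary, learning is fast, and an uncommitted node is used only when no stored category passes the vigilance test. A binary vector is identified with the set of positions of its 1's, and $|\cdot|$ counts them.

An ART module has a *vigilance* $0<\rho\le 1$, a *choice parameter* $\beta>0$, and a prototype $\mathbf z_j$ for each stored category $j$. We say that category $j$ *accepts* a pattern $\mathbf x$ if

$$|\mathbf x\cap\mathbf z_j|\ge\rho\,|\mathbf x|. \tag{1}$$

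Among the categories that accept $\mathbf x$, the module selects one with the highest activation

$$T_j=\frac{|\mathbf x\cap\mathbf z_j|}{\beta+|\mathbf z_j|}. \tag{2}$$

The selected category learns by replacing $\mathbf z_j$ with $\mathbf x\cap\mathbf z_j$. If no category accepts $\mathbf x$, a new one is created with prototype $\mathbf x$.

In a learning *trial*, ART$_a$ receives an input $\mathbf a$ and ART$_b$ a target $\mathbf b$. If the *target comes first*, ART$_b$ selects a category $K'$ by the rule above, and ART$_a$ then selects a category $J$. A new $J$ is permanently linked to $K'$. If $J$ is linked to $K'$, both categories learn. Otherwise match tracking raises the ART$_a$ vigilance, for this trial, to just above $|\mathbf a\cap\mathbf z^a_J|/|\mathbf a|$, and ART$_a$ selects again.

If the *input comes first* and selects a stored category $J$, the category linked to $J$ is *primed*. It is tested before the others and is selected if it accepts $\mathbf b$. In all other respects the trial is the same.

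All patterns are *complement coded*: a binary word is presented together with its complement. Inputs therefore have a constant norm $M_a$, and targets a constant norm $M$. We display only the original word, and write x where a prototype has lost both a bit and its complement. Thus

$$\texttt{11111}\cap\texttt{11000}=\texttt{11xxx}.$$

In this notation, $|\mathbf z|$ counts the symbols other than x, and the *overlap* $|\mathbf x\cap\mathbf z|$ counts those that agree with $\mathbf x$.

From here on, $\beta$ denotes the choice parameter of ART$_b$, $\rho_b$ its vigilance, and $\rho_a$ the baseline vigilance of ART$_a$.

## 3 The Match Tracking Anomaly (MTA)

The *MTA* arises in a trial $(\mathbf a,\mathbf b)$ if ART$_a$ selects a stored category $J$ with $\mathbf z^a_J=\mathbf a$, and the category $K$ linked to $J$ differs from the category $K'$ selected by ART$_b$. Match tracking would then require a vigilance above 1.

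In both of Bartfai's conditions, $\mathbf z^b_K$ is a proper subset of $\mathbf b$, and the target is captured by a more specific category, i.e. $|\mathbf z^b_{K'}|>|\mathbf z^b_K|$. They differ as follows:

- in *MTA-S*, $\mathbf z^b_{K'}$ is also a proper subset of $\mathbf b$;
- in *MTA-β*, $\mathbf z^b_{K'}$ is not a subset of $\mathbf b$.

A training set is *non-contradictory* if equal inputs have equal targets. Throughout, training starts from an untrained network and is followed up to the first anomaly, so no rule for recovering from one is needed.

## 4 Conditions for the Match Tracking Anomaly

### 4.1 Timing that excludes the MTA

For completeness, we first give the companion result, with a condensed form of its original argument. It is not used in section 4.2.

**Theorem 1** (Bartfai, 1995). *For a complement coded, non-contradictory training set, the MTA cannot arise in a trial in which the input comes first.*

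**Proof:** Let $(\mathbf a,\mathbf b)$ be the current pair, and suppose that $\mathbf z^a_J=\mathbf a$ and $J$ is linked to $K$. Prototypes only shrink and all inputs have the same norm, so $J$ was created by $\mathbf a$. In that trial $K$ learned $\mathbf b$. By (1), learning never takes an ART$_b$ prototype below norm $\rho_bM$. Hence, whatever the timing,

$$\mathbf z^b_K\subseteq\mathbf b\quad\text{and}\quad K\text{ accepts }\mathbf b. \tag{3}$$

The anomaly requires a prototype equal to $\mathbf a$. By (2), such a prototype has a higher activation than any prototype different from $\mathbf a$. If the input comes first, such a $J$ is therefore selected immediately. It primes $K$, which is selected by (3), and the prediction is confirmed. □

### 4.2 Timing that permits the MTA

**Theorem 2** (Bartfai, 1995). *The MTA can arise for a complement coded, non-contradictory training set when targets are presented before their inputs. It can do so under two distinct conditions:*

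1. *there is a training sequence that ends in MTA-S for every $\beta>0$;*
2. *there is a training sequence that ends in MTA-β if $\beta>1$, and has no anomaly if $\beta<1$.*

**Proof:** The training set consists of the four words in table 1, each serving as both input and target, so it is non-contradictory. Targets come first. Let $\rho_a=1$ and $\rho_b=0.3$. An ART$_b$ category then accepts a word exactly when their overlap is at least 2.

| Step | Input = target | Overlap with $\mathbf z^b_1$ | Overlap with $\mathbf z^b_2$ | Selected | $\mathbf z^b_1$ afterwards | $\mathbf z^b_2$ afterwards |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | `11111` | – | – | 1 (new) | `11111` | – |
| 2 | `11000` | **2** | – | 1 | `11xxx` | – |
| 3 | `01111` | 1 | – | 2 (new) | `11xxx` | `01111` |
| 4 | `10111` | 1 | **3** | 2 | `11xxx` | `xx111` |

*Table 1: Training of ART$_b$. Overlaps that pass the vigilance test are in bold. No row has more than one, so the table holds for every $\beta$.*

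Since $\rho_a=1$, each of the four inputs creates its own ART$_a$ category, which accepts no other input. When `11111` is presented again, it therefore matches its ART$_a$ prototype exactly and predicts category 1, through the link made in step 1. The anomaly arises precisely if ART$_b$ now selects another category.

#### 4.2.1 The *MTA-S* condition

Present `11111` after step 4. The prototypes `11xxx` and `xx111` are both proper subsets of it, and both categories accept it. For every $\beta>0$,

$$T_1=\frac{2}{\beta+2}<\frac{3}{\beta+3}=T_2 .$$

Category 2 is selected, and *MTA-S* arises.

#### 4.2.2 The *MTA-β* condition

Present `11111` after step 3 instead. The prototypes are `11xxx` and `01111`. Both categories accept the target, but only the first prototype is a subset of it. Now

$$T_1=\frac{2}{\beta+2},\qquad T_2=\frac{4}{\beta+5}.$$

If $\beta>1$, then $T_2>T_1$ and *MTA-β* arises. If $\beta<1$, then $T_1>T_2$ and the prediction is confirmed. □

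### 4.3 Other ART$_b$ vigilance levels

The value $\rho_b=0.3$ is only a convenience. Part 1 of the next theorem is Bartfai's theorem 3, and the threshold in part 3 is an instance of his inequality (23). Let

$$L=\lceil\rho_bM\rceil$$

be the smallest overlap that passes the ART$_b$ vigilance test.

**Theorem 3.** *Consider complement coded, non-contradictory training sets with targets of norm $M$.*

1. *If $\rho_b=1$, the MTA does not arise under any timing.*
2. *If $\rho_a=1$ and $2\le L\le M-3$, there is a target-first sequence of five trials that ends in MTA-S for every $\beta>0$.*
3. *If $\rho_a=1$ and $1\le L\le M-2$, there is a target-first sequence of four trials that ends in MTA-β if $\beta>L/(M-1-L)$, and has no anomaly if $\beta<L/(M-1-L)$.*

*For each $0<\rho_b<1$, the bounds on $L$ in parts 2 and 3 hold for all sufficiently large $M$.*

**Proof:** If $\rho_b=1$, the ART$_b$ prototypes are distinct targets, and each accepts only itself. The category $K$ in (3) is then the only one that accepts $\mathbf b$, so it is selected.

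For parts 2 and 3, replace the words of table 1 by

$$1^M,\qquad 1^L0^{M-L},\qquad 0\,1^{M-1},\qquad 1\,0\,1^{M-2},$$

where exponents denote repetition. Step 2 gives $\mathbf z^b_1=1^L\mathrm x^{M-L}$. The last two words have overlap $L-1$ with this prototype and are rejected by it. Step 3 thus creates category 2. In step 4 that category has overlap $M-2\ge L$, and its prototype becomes $\mathrm{xx}1^{M-2}$.

When $1^M$ returns, both categories accept it, and $T_1=L/(\beta+L)$. After step 4, $T_2=(M-2)/(\beta+M-2)$, which exceeds $T_1$ if $L\le M-3$. After step 3, $T_2-T_1$ equals

$$\frac{M-1}{\beta+M}-\frac{L}{\beta+L}=\frac{\beta(M-1-L)-L}{(\beta+M)(\beta+L)}, \tag{4}$$

which gives the threshold. Finally, if $0<\rho_b<1$, both $L$ and $M-L$ tend to infinity with $M$. □

## 5 Optimality of the construction

The next result shows that neither the lengths of our sequences nor the threshold in theorem 3 can be lowered.

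**Theorem 4.** *Train an untrained network on a complement coded, non-contradictory set, with any parameters and any timing. Suppose that the first MTA arises when ART$_b$ selects category $K'$ for a target $\mathbf b$.*

1. *If $\mathbf z^b_{K'}\subseteq\mathbf b$, this is at least the fifth trial.*
2. *Otherwise it is at least the fourth trial, and $\beta(M-1-L)\ge L$.*

**Proof:** By theorem 1, the target came first. By (3), the predicted category $K$ accepts $\mathbf b$ and $\mathbf z^b_K\subseteq\mathbf b$. So $K'$ is a stored category that accepts $\mathbf b$, and $T_{K'}\ge T_K$.

The prototypes of two different ART$_b$ categories always have overlap less than $L$. This holds when the later one is created, since the earlier one has just rejected it, and afterwards both only shrink. As $K$ and $K'$ both accept $\mathbf b$, neither prototype can equal $\mathbf b$.

A prototype properly contained in $\mathbf b$ has norm less than $M$, so it has learned in at least two trials. Each trial trains just one ART$_b$ category. Thus $K$ accounts for at least two earlier trials, while $K'$ accounts for at least two more in case 1 and at least one more in case 2.

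In case 2, put $n=|\mathbf z^b_{K'}|\le M$. Then

$$\frac{L}{\beta+L}\le T_K\le T_{K'}\le\frac{n-1}{\beta+n}\le\frac{M-1}{\beta+M},$$

and (4) gives $\beta(M-1-L)\ge L$. □

The last estimate is a form of the known fact that subset prototypes are searched first when the choice parameter is small. See Huang et al. (1995) and Georgiopoulos et al. (1996) for related results on prototypes and the order of search.

## 6 Discussion

In our sequences, only the timing of the last trial matters. Each earlier input is new and produces no prediction, so there is nothing to prime. A single early target is therefore enough to cause the anomaly. The proof also needs no rule for breaking ties.

Bartfai (1995) derived the limit $1/(M-2)$ on $\beta$ for one family of patterns, and suggested that other patterns might have a lower limit. In the setting of theorem 4 they do not. Since $L\ge1$, *MTA-β* requires $M\ge3$ and $\beta\ge1/(M-2)$. A small choice parameter still gives no protection against *MTA-S*.

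All of these results concern binary patterns and fast learning. We have not treated slow learning or continuous patterns, and theorem 4 bounds the number of trials, not the length of the words needed for *MTA-S*.

## 7 Conclusion

Four five-bit patterns suffice to prove that both forms of the match tracking anomaly occur in the binary, fast learning ARTMAP network.

> *With $\rho_a=1$, $\rho_b=0.3$, inputs equal to targets and targets first, the complement coded sequence* `11111`, `11000`, `01111`, `10111`, `11111` *ends in MTA-S for every $\beta>0$. Without its fourth pattern, it ends in MTA-β for $\beta>1$.*

Starting from an untrained network, no shorter complement coded, non-contradictory sequence has the respective condition as its first anomaly.

## References

Bartfai, G. (1995). On the Match Tracking Anomaly of the ARTMAP Neural Network. Technical Report CS-TR-95/1, Department of Computer Science, Victoria University of Wellington. Published in *Neural Networks*, 9 (1996). Theorem, table and equation numbers refer to the report.

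Carpenter, G. and Grossberg, S. (1987). A Massively Parallel Architecture for a Self-Organizing Neural Pattern Recognition Machine. *Computer Vision, Graphics, and Image Processing*, 37:54–115.

Carpenter, G., Grossberg, S., and Reynolds, J. (1991). ARTMAP: Supervised Real-Time Learning and Classification of Nonstationary Data by a Self-Organizing Neural Network. *Neural Networks*, 4:565–588.

Georgiopoulos, M., Fernlund, H., Bebis, G., and Heileman, G. (1996). Order of Search in Fuzzy ART and Fuzzy ARTMAP: Effect of the Choice Parameter. *Neural Networks*, 9(9):1541–1559.

Huang, J., Georgiopoulos, M., and Heileman, G. (1995). Fuzzy ART Properties. *Neural Networks*, 8(2):203–213.
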